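\documentclass[journal,12pt,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gE}{\bar g_{\mathrm e}}
\newcommand{\gP}{\bar g_{\mathrm p}}
\newcommand{\vE}{\sigma_{\mathrm e}^2}
\newcommand{\vP}{\sigma_{\mathrm p}^2}

\title{A short convergence proof for decentralized optimization with non-identical sampling and stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider consensus optimization in which each worker draws a random number of gradient samples from its own data distribution. Adikari and Draper proved that, under perfect consensus, gradient descent converges whether the workers are weighted equally or in proportion to their sample counts. They also bounded and compared the variances of the two methods. We give a simpler proof, in which one expansion of a square gives both variances and a second compares them. The formulas are exact, and they improve the heterogeneity term of the original bound by a factor of $n-1$ for $n$ workers. They also lead to a short proof that no minimum variance unbiased estimator (MVUE) exists in the Gaussian model with random counts. The corresponding claim for constant counts needs a correction, since equal weighting is then the MVUE.
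\end{abstract}

\section{Introduction}\label{sec:intro}
In decentralized optimization, networked workers minimize a common objective by alternating between local computation and averaging. A deadline on the computation keeps slow workers, or stragglers, from delaying the rest. As a result, some local gradients are based on many more samples than others. Giving these gradients more weight reduces the sampling noise. However, when the workers hold different data, it also tilts each step towards the objectives of whichever workers happened to be fast.

The main result of Adikari and Draper \cite[Sec.~IV-C]{AD} quantifies this trade-off. It states that equal and proportional weighting are both unbiased and convergent, bounds their variances, and gives a condition under which the proportional bound is the smaller. Their proof treats the two methods separately, each through the law of total variance. For the proportional method it then recenters the weights and applies the triangle and Cauchy--Schwarz inequalities. The comparison needs a further conditioning, on the total sample count, and Jensen's inequality.

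We replace these steps by two identities. Under either method the error is a weighted sum of vectors whose means add up to zero, and the weights are symmetric in the workers. All cross terms in the squared error therefore have the same coefficient, so they can be summed and need not be estimated. For the comparison, the difference between the two noise coefficients turns out to be the expectation of a square.

The outline is as follows. Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:heuristic} states and proves the main theorem. The proof is self-contained and includes the bound for stochastic gradient descent (SGD), which \cite{AD} quotes. Sec.~\ref{sec:optimal} treats the second result of \cite{AD}, on the existence of an optimal estimator.

\section{Related work}\label{sec:related}
The model and the theorem are due to \cite{AD}, which combines the non-identical objectives of \cite{Duchi} with the variable batch sizes of Anytime MiniBatch \cite{AMB}. We know of no other proof of the theorem. For uniform priors the two weighting rules are those of Malenia SGD and Rennala SGD \cite{TR}. Tyurin \cite{Tyurin} places them in one weighted family and compares their variances at fixed counts through the harmonic and arithmetic means. At fixed counts the proportional rule is biased, whereas here the randomness of the counts turns that bias into variance.

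The analysis closest to ours is that of Fraboni et al.\ \cite{Fraboni}, who study client sampling through the variances and covariances of random aggregation weights. They also observe that a fixed sum of weights ties the covariance to the variances. Their noise bound does not depend on the weights, whereas here the same counts determine both. The cancellation that we use is the classical one behind the variance of sampling without replacement and of permutation statistics \cite{Hoeffding}.

Our SGD step is the standard telescoping argument \cite{SSBD,GG}. Sec.~\ref{sec:optimal} uses the classical limiting Bayes argument for a normal mean \cite{Wolfowitz}, \cite[Ch.~5]{LC}. That an ancillary statistic can prevent the existence of an MVUE is well known \cite{KM}, and \cite{Molenberghs} discusses estimation with random sample sizes. We claim none of these tools as new. Our contribution is the shorter route to the results of \cite{AD}, in a sharper form.

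\section{System model}\label{sec:model}
We use the model of \cite{AD} with $n\ge2$ workers. For $n=1$ the two methods coincide. Unmarked sums run over $i=1,\dots,n$, and $\V(Z)=\E\nrm{Z-\E Z}^2$.

\subsection{Worker data distributions}
The cost $f(w,X)$ is convex and differentiable in $w\in\R^d$, with $\nrm{\nabla_wf}\le L$. Worker $i$ samples from $Q_i$ and has the finite expected cost $F_i(w)=\E_{X\sim Q_i}f(w,X)$. Given priors $\gamma_i\ge0$ that sum to one, the objective is $F=\sum\gamma_iF_i$, and $w^*$ is a minimizer of $F$.

At a given $w$ write $\nabla_i=\nabla F_i(w)$ and $\nabla=\nabla F(w)=\sum\gamma_i\nabla_i$. By dominated convergence, a gradient sample $\nabla_wf(w,X)$ at worker $i$ has mean $\nabla_i$. Denote its variance by $\sigma_i^2$, and set
\[
\Delta_i=n\gamma_i\nabla_i-\nabla,\qquad H=\sum\nrm{\Delta_i}^2,\qquad S=\sum\gamma_i^2\sigma_i^2 .
\]
The $\Delta_i$ are the deviations of the vectors $n\gamma_i\nabla_i$ from their average. Hence $\sum\Delta_i=0$ and $H\le\sum\nrm{n\gamma_i\nabla_i}^2$. As in \cite{AD}, let $\sigma^2$ and $D$ be constants such that $\sigma_i^2\le\sigma^2$ and $H\le n^2D$ for all $i$ and $w$. One may always take $\sigma^2=L^2$ and $D=L^2\sum\gamma_i^2$.

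\subsection{Variable computations}
In each iteration worker $i$ averages $b_i\ge1$ gradient samples to obtain $\bar g_i$. The counts $B=(b_1,\dots,b_n)$ are i.i.d. All samples are independent of one another and of the counts, and every iteration uses fresh counts and samples. With $b=\sum b_i$, the relevant straggler statistics are
\[
\mu_2=\E[1/b_1],\qquad \mu_3=\E[b_1/b^2],\qquad s^2=\V(b_1/b).
\]

\subsection{Consensus phase}
As in the analysis of \cite{AD}, consensus is perfect and all workers start from the same point $w^0$. They therefore share the iterates $w^{k+1}=w^k-t\hat g(w^k)$, where $t>0$ is the step size and $\hat g$ is the combined gradient defined next. We write $\bar w^k=(w^1+\dots+w^k)/k$.

\section{Heuristic gradient estimators}\label{sec:heuristic}

\subsection{Two gradient weighting methods}
Both methods have the form
\[
\hat g=\sum p_i\,n\gamma_i\bar g_i .
\]
\emph{Equal weighting} takes $p_i=1/n$ and gives the estimator $\gE$, with variance $\vE$. \emph{Proportional weighting} takes $p_i=b_i/b$ and gives $\gP$, with variance $\vP$. In both cases the $p_i$ are functions of $B$ that sum to one, and relabeling the workers does not change the joint law of the pairs $(p_i,b_i)$. We refer to the last property as symmetry. It implies that $\E p_i=1/n$.

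\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
The following hold in the model of Sec.~\ref{sec:model}.

(i) At every $w$ we have $\E\gE=\E\gP=\nabla$, and
\begin{align}
\vE&=\mu_2S\le\mu_2\sigma^2\sum\gamma_i^2,\label{eq:equal}\\
\vP&=n^2\mu_3S+\frac{ns^2H}{n-1}\le n^2\mu_3\sigma^2\sum\gamma_i^2+\frac{n^3s^2D}{n-1}.\label{eq:prop}
\end{align}

(ii) We have $n^2\mu_3\le\mu_2$, strictly unless $b_1$ is almost surely constant. The upper bound in \eqref{eq:prop} is at most that in \eqref{eq:equal} if and only if
\begin{equation}\label{eq:cond}
\frac{n^3s^2D}{n-1}\le(\mu_2-n^2\mu_3)\,\sigma^2\sum\gamma_i^2 .
\end{equation}
The variances themselves satisfy $\vP\le\vE$ if and only if $ns^2H/(n-1)\le(\mu_2-n^2\mu_3)S$.

(iii) For either method, let $V$ bound the variance at all $w$, as in \eqref{eq:equal} or \eqref{eq:prop}. Then for all $t>0$ and $k\ge1$,
\begin{equation}\label{eq:rate}
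\E F(\bar w^k)-F(w^*)\le\frac{\nrm{w^0-w^*}^2}{2tk}+\frac{tV}{2}+tL^2 .
\end{equation}
The last term may be omitted if $\nabla F$ is $(1/t)$-Lipschitz.
\end{theorem}

Replacing $n-1$ by $1$ in \eqref{eq:prop} and \eqref{eq:cond} gives the bound and the condition of \cite{AD}. Thus our bound implies theirs, and our condition holds whenever theirs does.

\subsubsection{Proof for both weightings}
Let $Y_i=n\gamma_i\bar g_i-\nabla$, so that $\hat g-\nabla=\sum p_iY_i$. Given $B$, the $Y_i$ are independent, with means $\Delta_i$ and variances $n^2\gamma_i^2\sigma_i^2/b_i$. Hence
\begin{equation}\label{eq:mean}
\E[\hat g-\nabla]=\frac1n\sum\Delta_i=0,
\end{equation}
and by symmetry
\[
\E\ip{p_iY_i}{p_jY_j}=
\begin{cases}
\E[p_1p_2]\,\ip{\Delta_i}{\Delta_j},&i\ne j,\\[2pt]
\E[p_1^2]\,\nrm{\Delta_i}^2+n^2\gamma_i^2\sigma_i^2\,\E[p_1^2/b_1],&i=j.
\end{cases}
\]
Since $\sum\Delta_i=0$, the inner products with $i\ne j$ add up to $-H$. Summing over $i$ and $j$ gives
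\begin{equation}\label{eq:var}
\V(\hat g)=n^2\,\E[p_1^2/b_1]\,S+\bigl(\E[p_1^2]-\E[p_1p_2]\bigr)H .
\end{equation}
The weights sum to one, so $\E[p_1^2]+(n-1)\E[p_1p_2]=\E p_1=1/n$. The coefficient of $H$ is therefore $n\V(p_1)/(n-1)$. Substituting $p_1=1/n$ and $p_1=b_1/b$ proves (i).\hfill$\square$

\subsubsection{Convergence rates comparison}
By symmetry, $n\mu_3=\E[\sum b_i/b^2]=\E[1/b]$. Hence
\begin{equation}\label{eq:gap}
\E\left[\frac1{b_1}\Bigl(1-\frac{nb_1}{b}\Bigr)^2\right]=\mu_2-2n\,\E[1/b]+n^2\mu_3=\mu_2-n^2\mu_3 .
\end{equation}
The left side is nonnegative. If it vanishes, then by symmetry every count equals $b/n$ almost surely, and independent variables that are equal must be constant. The two conditions in (ii) follow by subtracting \eqref{eq:prop} from \eqref{eq:equal}.\hfill$\square$

\subsubsection{Proof of the SGD bound}
Fix $w$ and let $u=w-t\nabla$. By convexity,
\begin{equation}\label{eq:step}
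\nrm{w-w^*}^2-\nrm{u-w^*}^2=2t\ip{\nabla}{w-w^*}-t^2\nrm{\nabla}^2\ge2t\bigl(F(w)-F(w^*)\bigr)-t^2L^2 .
\end{equation}
Let $u^j=w^j-t\nabla F(w^j)$. By (i), given the past, $w^{j+1}$ has mean $u^j$ and variance at most $t^2V$. Thus $\E\nrm{w^{j+1}-w^*}^2\le\E\nrm{u^j-w^*}^2+t^2V$. Summing \eqref{eq:step} over $w^0,\dots,w^k$ and telescoping, we get
\[
2t\sum_{j=0}^k\E\bigl[F(w^j)-F(w^*)\bigr]\le\nrm{w^0-w^*}^2+kt^2V+(k+1)t^2L^2 .
\]
Drop the term $j=0$, divide by $2tk$ and use convexity to obtain \eqref{eq:rate}. If $\nabla F$ is $(1/t)$-Lipschitz, then at $z=w^*+t\nabla$ we have
\[
F(w)+\ip{\nabla}{z-w}\le F(z)\le F(w^*)+\tfrac t2\nrm{\nabla}^2 ,
\]
by convexity on the left, and by smoothness and $\nabla F(w^*)=0$ on the right. This rearranges to \eqref{eq:step} without the term $t^2L^2$, which completes the proof of (iii).\hfill$\square$

\subsubsection{Remarks}
A run of $k$ steps with $t=k^{-1/2}$ has expected error $O(k^{-1/2})$. If $w^*$ is the only minimizer, then $\bar w^k\to w^*$ in probability. Indeed, $F-F(w^*)$ has a positive minimum on each sphere around $w^*$, convexity extends this lower bound to the exterior, and Markov's inequality applies.

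Convergence alone needs no variance computation. The vector $\hat g$ is a convex combination of the $n\gamma_i\bar g_i$, so $V=(nL\max_i\gamma_i)^2$ is admissible, and only \eqref{eq:mean} is required.

The SGD bound quoted in \cite[Theorem~1]{AD} has $\nrm{w^0-w^*}$ unsquared, which we read as a misprint, and it has no term $tL^2$ for $t\le1/L$. Part (iii) gives exactly that bound when the Lipschitz hypothesis there is placed on the gradient. When it is placed on the function, an extra term is unavoidable. For example, take $F'(w)=\max\{-1,\min\{4w,1\}\}$, exact gradients, $t=L=1$ and $w^0=3/4$. The iterates alternate between $-1/4$ and $3/4$, so $F(\bar w^k)-F(0)=1/8$ for all even $k$, although $V=0$.

\section{Optimal gradient estimator}\label{sec:optimal}
The existence of a best estimator is studied in \cite[Sec.~V]{AD} for two workers with equal priors and scalar Gaussian gradients. We allow any $n\ge2$ and any priors. Worker $i$ observes $b_i$ samples from $\mathcal N(\nabla_i,\sigma^2)$, where $\sigma>0$ is known and the parameter $(\nabla_1,\dots,\nabla_n)$ ranges over $\R^n$. The law of $B$ does not depend on the parameter. An estimator of $\nabla$ is any measurable function of the counts and samples. It is an MVUE if it is unbiased and has the least variance among unbiased estimators at every parameter value.

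The argument in \cite{AD} is that a Cram\'er--Rao bound is not attained. This does not by itself exclude an MVUE, so we use a worst-case bound instead.

\begin{theorem}\label{thm:opt}
(i) For any law of the counts $b_i\ge1$, every estimator $T$ satisfies
\[
\sup_{\nabla_1,\dots,\nabla_n}\E(T-\nabla)^2\ge\sigma^2\sum\gamma_i^2\,\E[1/b_i]=\V(\gE).
\]
(ii) If the counts are i.i.d.\ and not almost surely constant, then no MVUE exists.
\end{theorem}

To prove (i), draw the $\nabla_i$ independently from $\mathcal N(0,\tau^2)$. Given the observations they remain independent, with variances $(b_i/\sigma^2+1/\tau^2)^{-1}$. The conditional mean minimizes squared error, so the mean squared error of $T$, averaged over the parameter, is at least $\sum\gamma_i^2\,\E[(b_i/\sigma^2+1/\tau^2)^{-1}]$. Let $\tau\to\infty$ and use monotone convergence.\hfill$\square$

We prove (ii) in Sec.~\ref{sec:random}.

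\subsection{Constant observation counts}
Take two workers with equal priors and fixed counts $M$ and $N$. The bound in (i) is $\frac{\sigma^2}{4}(\frac1M+\frac1N)$, which exceeds the value $\sigma^2/(4(M+N))$ obtained in \cite{AD}. This confirms that no estimator attains that value for all parameters.

The further conclusion in \cite[Sec.~V-A]{AD}, that no MVUE exists, does not hold. By the Lehmann--Scheff\'e theorem, a finite-variance unbiased estimator that is a function of a complete sufficient statistic is an MVUE \cite[Ch.~2]{LC}. With fixed counts the model is a full-rank exponential family, in which $(\bar g_1,\dots,\bar g_n)$ is complete and sufficient. Hence $\gE$ is the MVUE.

\subsection{Random observation counts}\label{sec:random}
The proofs of parts (i) and (ii) of Theorem~\ref{thm:main} used only finite variances, so their exact formulas apply here, with $S=\sigma^2\sum\gamma_i^2>0$. For a fixed $a\in\R^n$, apply proportional weighting to shifted samples:
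\[
T_a=\sum\gamma_ia_i+\sum\frac{b_i}{b}\,n\gamma_i(\bar g_i-a_i).
\]
By \eqref{eq:mean}, $T_a$ is unbiased at every parameter value. When the parameter equals $a$, the shifted samples have mean zero, so \eqref{eq:var} gives $\V(T_a)=n^2\mu_3S$. Since $a$ is arbitrary, an MVUE would have variance at most $n^2\mu_3S$ everywhere. But $n^2\mu_3S<\mu_2S$ by Theorem~\ref{thm:main}(ii), which contradicts Theorem~\ref{thm:opt}(i).\hfill$\square$

In particular, neither heuristic estimator is an MVUE. Also, for two workers with equal priors and $\mu=\E b_1<\infty$, no estimator attains the value $\sigma^2/(8\mu)$ of \cite[Sec.~V-B]{AD} for all parameters, because the bound in Theorem~\ref{thm:opt}(i) is $\sigma^2\mu_2/2\ge\sigma^2/(2\mu)$.

\section{Conclusions and future work}
The analysis of equal and proportional weighting reduces to the identities \eqref{eq:var} and \eqref{eq:gap}. The first gives both variances. The second measures the noise that proportional weighting saves, and this same saving rules out an MVUE when the counts are random.

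Like \cite{AD}, we have assumed perfect consensus and identically distributed counts. Under approximate consensus the effective weights depend on the position of a worker in the graph, so they are no longer symmetric. It would be useful to find an analogue of \eqref{eq:var} whose error is controlled by the spectral gap of the consensus matrix.

\begin{thebibliography}{99}
\bibitem{AD} T.~Adikari and S.~Draper, ``Decentralized optimization with non-identical sampling in presence of stragglers,'' arXiv:2108.11071, 2021.
\bibitem{Duchi} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, pp.~592--606, 2012.
\bibitem{AMB} N.~Ferdinand, H.~Al-Lawati, S.~C. Draper, and M.~Nokleby, ``Anytime MiniBatch: Exploiting stragglers in online distributed optimization,'' in \emph{Proc. ICLR}, 2019, arXiv:2006.05752.
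\bibitem{TR} A.~Tyurin and P.~Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{Tyurin} A.~Tyurin, ``Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult,'' arXiv:2609.17483, 2026.
\bibitem{Fraboni} Y.~Fraboni, R.~Vidal, L.~Kameni, and M.~Lorenzi, ``A general theory for client sampling in federated learning,'' arXiv:2107.12211, 2021.
\bibitem{Hoeffding} W.~Hoeffding, ``A combinatorial central limit theorem,'' \emph{Ann. Math. Statist.}, vol.~22, no.~4, pp.~558--566, 1951.
\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\bibitem{GG} G.~Garrigos and R.~M. Gower, ``Handbook of convergence theorems for (stochastic) gradient methods,'' arXiv:2301.11235, 2023.
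\bibitem{Wolfowitz} J.~Wolfowitz, ``Minimax estimates of the mean of a normal distribution with known variance,'' \emph{Ann. Math. Statist.}, vol.~21, no.~2, pp.~218--230, 1950.
\bibitem{LC} E.~L. Lehmann and G.~Casella, \emph{Theory of Point Estimation}, 2nd~ed. Springer, 1998.
\bibitem{KM} A.~M. Kagan and Y.~Malinovsky, ``On the Nile problem by Sir Ronald Fisher,'' arXiv:1302.0924, 2013.
\bibitem{Molenberghs} G.~Molenberghs, M.~G. Kenward, M.~Aerts, G.~Verbeke, A.~A. Tsiatis, M.~Davidian, and D.~Rizopoulos, ``On random sample size, ignorability, ancillarity, completeness, separability, and degeneracy: Sequential trials, random sample sizes, and missing data,'' \emph{Stat. Methods Med. Res.}, vol.~23, no.~1, pp.~11--41, 2014.
\end{thebibliography}

\end{document}
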